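\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\conv}{\mathbf{conv}}
\DeclareMathOperator{\Span}{\mathbf{span}}
\DeclareMathOperator{\cl}{\mathbf{cl}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\re}{Re}
\newcommand{\tr}{\mathsf{T}}

\title{\bfseries A fundamental lemma and an image representation\\ for controllable convex behaviors}
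\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A closed, shift-invariant, linear behavior has finite memory. If it is controllable, it also has an image representation and is determined by one finite trajectory. The paper establishes convex counterparts of these three facts, assuming controllability but no state-space model, finite lag, or polyhedral structure. We prove that a moving-average system, whose coefficients are the block rows of a Hankel matrix of depth $L$ and whose input ranges over a simplex, reproduces the trajectories of bounded amplitude with error $O(1/L)$ uniformly over the infinite time axis. We then show that every bounded controllable convex behavior is, up to an offset, the image under a polynomial matrix of a convex behavior with non-empty interior. It is therefore within any factor $1+\varepsilon$ of a finite-dimensional linear system with polytopic inputs. The rate $1/L$ is sharp, and the required data length is optimal up to a constant in the exponent. A storage device illustrates the results.
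\end{abstract}

\section{Introduction}

Behavioral systems theory derives finite representations from set-theoretic axioms. Willems showed that every closed, shift-invariant subspace of trajectories obeys a difference equation~\cite{W86}, and that it is the image of a polynomial matrix if it is controllable~\cite{W91}. The fundamental lemma adds that one finite experiment then determines the system~\cite{W05}. Finite dimensionality is a conclusion of this theory, and direct data-driven control rests on it.

Padoan, D\"orfler, and Lygeros~\cite{PDL} proposed to replace linearity by convexity. They identified the most powerful unfalsified convex model of an infinite time series, and they studied when convex or conical combinations of the columns of a Hankel matrix represent a positive state-space system over a finite horizon. The first result needs infinitely many data. The second presupposes a linear or affine model and fixes the horizon. This leaves a basic question open: does a general convex behavior admit a finite model, valid over all horizons, that can be built from finitely many data?

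Exact answers are impossible, since convex behaviors may have curved boundaries and infinite memory. This paper shows that, for controllable behaviors, the answer is affirmative up to an arbitrarily small error that does not accumulate over time.

\textbf{Contributions}:
(i) We prove a fundamental lemma for all closed, shift-invariant, convex, controllable behaviors, with an error bound that is uniform over the time axis. It suffices that a generic pair of trajectories can be connected, in a time that may depend on the pair. A converse shows that controllability is necessary up to taking limits.
(ii) We prove that every bounded behavior of this kind has a polynomial image representation whose latent behavior has non-empty interior. This yields finite-dimensional polytopic models that lie inside the behavior and contain it after dilation by $1+\varepsilon$.
(iii) We determine the optimal length of the experiment, up to a constant in the exponent, and we show that plain convex combinations of Hankel columns need exponentially many data in the horizon.
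(iv) We work out an example that attains the rate of our error bound.

\textbf{Related work}:
Convex and conical behaviors go back to ten Dam~\cite{tD}, and our starting point is~\cite{PDL}. Fundamental lemmas are known for affine systems~\cite{Mar,PEM}, which retain finite lag and order. The paper~\cite{Pre} gives a Hankel parametrization of the convex set of probability laws on a finite-horizon linear behavior. We know of no earlier representation theorem for general convex behaviors. The closest precedent for Theorem~\ref{thm:FL}(i) is in symbolic dynamics: Konieczny, Kupsa, and Kwietniak~\cite{KKK} show that shifts with the specification property are limits of their finite-memory approximations, with errors measured by their frequency. Here convexity both supplies a specification-type property and turns rare errors into uniformly small ones. The open sets in Lemma~\ref{lem:local} play the role of synchronizing words~\cite{Ber}. The model~\eqref{eq:model} uses anti-diagonal averaging, as in Hankel denoising~\cite{Cad}. The proof of Theorem~\ref{thm:image} borrows the passage from bounded sums to a bounded state from~\cite{GH}, the use of circumcenters from the theory of bounded cocycles~\cite{CNP}, and Wiener's localization technique~\cite{Kat}.

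\textbf{Paper organization}:
Section~\ref{sec:behaviors} introduces controllable convex behaviors and their basic properties. Section~\ref{sec:main} contains the representation theorems and the bounds on data length. Section~\ref{sec:example} treats the example, and Section~\ref{sec:conclusion} concludes. All proofs are collected in the appendix.

\textbf{Notation}:
The positive and non-negative integers are $\N$ and $\Z_+$. Intervals of time consist of integers. The maximum norm of a vector is $|\cdot|$. For $w\in(\R^q)^\Z$, we write $\|w\|=\sup_t|w(t)|$ and $(\sigma w)(t)=w(t+1)$, and $\ell_\infty^q$ is the space of sequences with $\|w\|<\infty$. Distances between trajectories refer to $\|\cdot\|$, and $d$ is the associated Hausdorff distance. Closed, open, dense, and compact sets refer to pointwise convergence. A \emph{window} is the restriction of a trajectory to a finite interval. The restriction of a set $\B$ to an interval $I$ is $\B|_I$, and $\B|_L=\B|_{[0,L-1]}$. The probability simplex of the appropriate dimension is $\Delta$.

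\section{Controllable convex behaviors}\label{sec:behaviors}

Let $\C^q$ be the class of non-empty, closed, convex sets $\B\subseteq(\R^q)^\Z$ with $\sigma\B=\B$. Unlike~\cite{PDL}, we use two-sided time, so that controllability refers to entire pasts. The trajectories of amplitude at most $r$ form the compact set
\[
\B_r=\{w\in\B:\|w\|\le r\},
\]
and $\B$ is \emph{bounded} if $\B=\B_r$ for some $r$.

\subsection{Controllable and generically controllable systems}

A pair $(w,w')\in\B\times\B$ is \emph{connectable in time} $\tau\in\Z_+$ if some $z\in\B$ satisfies
\[
z(t)=w(t)\ \text{ for } t<0,\qquad z(t+\tau)=w'(t)\ \text{ for } t\ge0 .
\]
The pair is \emph{connectable} if this holds for some $\tau$.

\begin{definition}
A behavior $\B$ has \emph{transition time} $\tau$ if every pair is connectable in time $\tau$. It is \emph{controllable}~\cite{W91} if every pair is connectable. It is \emph{generically controllable} if the connectable pairs contain a dense $G_\delta$ subset of $\B\times\B$.
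\end{definition}

Each property implies the next. Our representation theorems use only the last one.

\subsection{Examples}

\subsubsection{Constrained linear systems}
Take a controllable linear time-invariant (LTI) system and impose $w(t)\in W$, where $W$ is compact and convex and has a constant trajectory $e$ of the system in its interior. The result need not be controllable. For instance, if $\sigma x=x/2+u$ with $|u|\le1$ and $|x|\le2$, then $x=2$ cannot be reached from rest. It is, however, generically controllable. Indeed, a controllable LTI system connects any pair in a fixed time, by a transition that depends linearly on finitely many samples. Pairs close to $(e,e)$ on these samples are thus connected within $W$, and Lemma~\ref{lem:local}(ii) below applies.

\subsubsection{Convex hulls of nonlinear systems}
Let $X$ be any compact, shift-invariant behavior with transition time $\tau$. Convex combinations and limits of connecting trajectories are again connecting trajectories, so $\cl\conv X$ has transition time $\tau$. This behavior describes the average of a large population of copies of $X$.

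\subsubsection{Constraints with infinite memory}
Let $f(n)=n+2-1/n$, and let $\B$ consist of the scalar flows $w\ge0$ whose sum over every interval of length $n$ is at most $f(n)$. Any two such flows are connected by three zeros. No finite lag describes $\B$: the constant $f(L)/L$ is not in $\B$, although all its windows of length $L$ are in $\B|_L$.

\subsection{Properties}

Generic controllability places no bound on the duration or size of transitions. The next condition provides such bounds locally.

\begin{itemize}
\item[(C)] There are $N,\tau\in\Z_+$, $R>0$, and relatively open sets $U,U'\subseteq\B$, membership of which depends only on the samples in $[-N,N]$, such that every pair in $U\times U'$ is connected in time $\tau$ by a trajectory bounded by $R$ on $[0,\tau)$. Moreover, there are a bounded $u\in U'$ and an integer $k>N$ with $\sigma^ku\in U$.
\end{itemize}
When (C) holds, we set $r_0=\max\{R,\|u\|\}$.

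\begin{lemma}[Local transitions]\label{lem:local}
Let $\B\in\C^q$.
\begin{itemize}
\item[(i)] If $\B$ is generically controllable, then its bounded trajectories are dense in $\B$ and (C) holds.
\item[(ii)] If (C) holds, then $\B_r$ is generically controllable for every $r\ge r_0$.
\end{itemize}
\end{lemma}

Convexity spreads this local property over the whole behavior. Any concatenation of windows can be followed by a true trajectory, with an error that decays exponentially away from the junctions.

\begin{lemma}[Shadowing]\label{lem:shadow}
Let $\B\in\C^q$ satisfy (C) and let $r\ge r_0$. There are $C_0>0$ and $\rho\in(0,1)$ with the following property. Let $J\subseteq\Z$ and $\|v\|\le r$, and assume that $v|_I\in\B|_I$ for every finite interval $I$ disjoint from $J$. Then some $z\in\B_r$ satisfies
\[
|z(t)-v(t)|\le C_0\,\rho^{\dist(t,J)}\qquad\text{for all } t\in\Z .
\]
\end{lemma}

\section{From a finite time series to a convex system}\label{sec:main}

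\subsection{A fundamental lemma over the infinite horizon}

Let $w_d=(w_d(0),\dots,w_d(T-1))$ and $L\le T$. The Hankel matrix $H_L(w_d)$ has the block rows
\[
H^{(k)}=\begin{bmatrix}w_d(k)&w_d(k+1)&\cdots&w_d(T-L+k)\end{bmatrix},\qquad 0\le k<L ,
\]
and $\conv H_L(w_d)$ is the convex hull of its columns. Our data-driven model is the moving-average system
\begin{equation}\label{eq:model}
\F_L(w_d)=\Big\{w:\ w(t)=\frac1L\sum_{k=0}^{L-1}H^{(k)}g(t-k),\quad g(t)\in\Delta\ \text{ for all } t\in\Z\Big\}.
\end{equation}
At every time the model starts a new convex combination of measured windows, and it outputs the average of the $L$ windows in progress. More generally, for $K\subseteq\R^{qL}$, define
\[
\F(K)=\Big\{w:\ w(t)=\frac1L\sum_{k=0}^{L-1}v_{t-k}(k),\quad v_j\in K\ \text{ for all } j\in\Z\Big\},
\]
so that $\F_L(w_d)=\F(\conv H_L(w_d))$. The windows $v_j$ need not agree where they overlap.

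\begin{definition}
A trajectory $w_d\in\B|_T$ of a bounded behavior $\B$ is \emph{$\delta$-exciting of order $L$} if every element of $\B|_L$ is within $\delta$ of $\conv H_L(w_d)$.
\end{definition}

For $\delta=0$, this is the identity $\B|_L=\conv H_L(w_d)$ considered in~\cite{PDL}. It involves one finite horizon. Our first main result shows that it controls all horizons.

\begin{theorem}[Convex fundamental lemma]\label{thm:FL}
Let $\B\in\C^q$ be generically controllable. For every $r\ge r_0$ there is a constant $C$ such that the following hold for all $L\in\N$ and $\delta>0$.
\begin{itemize}
\item[(i)] Every element of $\F(\{v\in\B|_L:|v|\le r\})$ is within $C/L$ of a trajectory of $\B_r$. In particular, so is every sequence $w$ with $\|w\|\le r$ whose windows of length $L$ all belong to $\B|_L$.
\item[(ii)] The behavior $\B_r$ has a finite trajectory $w_d$ that is $\delta$-exciting of order $L$.
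\item[(iii)] Every such trajectory satisfies
\[
d\big(\F_L(w_d),\B_r\big)\le\max\{\delta,\ C/L\}.
\]
\end{itemize}
If $\B=\B_r$ has transition time $\tau$, these statements hold with $C=2r\tau$.
\end{theorem}

By (i), the model produces nearly admissible trajectories even if the data are poor. Excitation is needed only to produce all of them. Perturbing every sample of $w_d$ by at most $\nu$ moves the model by at most $\nu$, so bounded noise adds $\nu$ to the error.

\begin{remark}[Cones and subspaces]
For a cone, scaling shows that $C$ can be taken proportional to $r$. For a subspace, one can then fix $L$ with $C/L\le r/2$ and apply the second sentence of (i) repeatedly to the residual. Hence a bounded sequence whose windows lie in $\B|_L$ belongs to $\B$. In this sense (i) is the convex form of Willems' finite-lag theorem.
\end{remark}

Some hypothesis is needed. If $\B=\{w:\sum_tw(t)^2\le1\}$, a train of unit impulses of period $L$ has all its windows in $\B|_L$, yet its distance from $\B$ is $1$. The next result identifies exactly the bounded behaviors that the model~\eqref{eq:model} can represent.

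\begin{corollary}[Converse]\label{cor:converse}
For a bounded $\B\in\C^q$, the following are equivalent.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are $L$ and a finite trajectory $w_d$ of $\B$ with $d(\F_L(w_d),\B)\le\varepsilon$.
\item[(ii)] $\B$ is a limit, in the distance $d$, of bounded controllable behaviors in $\C^q$.
\end{itemize}
\end{corollary}

\subsection{Image representations and inner models}

Theorem~\ref{thm:FL} allows small violations of the constraints. If $\B$ contains a ball of $\ell_\infty^q$, shrinking the model removes them. In general there is no such ball, even relative to the closed affine hull of $\B$. The behavior may obey conservation laws that impose no linear relation on any window, as in Section~\ref{sec:example}. Our second main result shows that a single polynomial matrix accounts for every obstruction of this kind.

\begin{theorem}[Convex image representation]\label{thm:image}
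Let $\B\in\C^q$ be bounded and generically controllable. There are a constant trajectory $e\in\B$, a real $q\times m$ polynomial matrix $M$ of rank $m$, and a bounded, generically controllable $\V\in\C^m$ containing the unit ball of $\ell^m_\infty$, such that
\begin{equation}\label{eq:image}
\B=e+M(\sigma)\V .
\end{equation}
In particular, $\Span(\B-\B)=M(\sigma)\,\ell_\infty^m$, with no closure on either side.
\end{theorem}

The case $m=0$ corresponds to a single trajectory. The hypotheses mention no linear dynamics, yet the conclusion produces a finite-dimensional linear system. Applying the fundamental lemma to the latent behavior $\V$ gives models that never violate the constraints.

\begin{corollary}[Polytopic inner models]\label{cor:inner}
In the setting of Theorem~\ref{thm:image}, let $C$ be the constant of Theorem~\ref{thm:FL} for $\V$. Let $v_d$ be a trajectory of $\V$ that is $\delta$-exciting of order $L$, with $\delta<1$, and let $\PP=e+(1+C/L)^{-1}M(\sigma)\F_L(v_d)$. Then
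\[
e+\frac{1-\delta}{1+C/L}\,(\B-e)\ \subseteq\ \PP\ \subseteq\ \B .
\]
Consequently, for every $\varepsilon>0$ there is a polynomial matrix $G$ such that $\PP=\{G(\sigma)g:\ g(t)\in\Delta\text{ for all }t\}$ satisfies
\begin{equation}\label{eq:sandwich}
\PP\ \subseteq\ \B\ \subseteq\ e+(1+\varepsilon)(\PP-e).
\end{equation}
\end{corollary}

For any convex cost $f$, over any horizon, every decision taken in $\PP$ is feasible for $\B$, and
\[
\inf_{\PP}f\le\frac{\inf_\B f+\varepsilon f(e)}{1+\varepsilon}.
\]
For unbounded generically controllable behaviors, including cones, Lemma~\ref{lem:local} shows that Theorem~\ref{thm:image} and Corollary~\ref{cor:inner} apply to every $\B_r$ with $r\ge r_0$.

\subsection{On the length of the experiment}

Let $\C^q_\tau$ consist of the behaviors in $\C^q$ that are bounded by $1$ and have transition time $\tau$. An \emph{$\varepsilon$-identification scheme of length $T$} is any map $\Phi$ from $\R^{qT}$ to sets of trajectories such that, for every $\B\in\C^q_\tau$,
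\begin{itemize}
\item for all $w_d\in\B|_T$, every element of $\Phi(w_d)$ is within $\varepsilon$ of $\B$, and
\item for some $w_d\in\B|_T$, every element of $\B$ is within $\varepsilon$ of $\Phi(w_d)$.
\end{itemize}

\begin{theorem}[Data requirements]\label{thm:data}
The following statements hold.
\begin{itemize}
\item[(i)] Let $\B\in\C^q$ be bounded and generically controllable, with more than one trajectory. There are $\delta,c>0$ such that, for every $L$, every $\delta$-exciting trajectory of order $L$ has length at least $\exp(cL)$.
\item[(ii)] There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for $q\ge2$, $\tau\ge1$, and $0<\varepsilon\le\varepsilon_0$, the least length $T$ of an $\varepsilon$-identification scheme satisfies
\[
c_1\,\frac{q\tau}{\varepsilon}\log\frac1\varepsilon\ \le\ \log T\ \le\ c_2\,\frac{q\tau}{\varepsilon}\log\frac1\varepsilon .
\]
The upper bound is achieved by $\Phi=\F_L$ with $L=\lceil2\tau/\varepsilon\rceil$.
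\end{itemize}
\end{theorem}

By (i), using $\conv H_L(w_d)$ with $L$ equal to the horizon costs exponentially many data in the horizon, even at fixed accuracy. The model~\eqref{eq:model} removes the dependence on the horizon. Its dependence on the accuracy is steep, but (ii) shows that no method avoids this without further prior information.

\section{Data-driven modeling of a storage device}\label{sec:example}

Consider a lossless store with level $x(t)\in[-1,1]$, of which only the net inflow $w=\sigma x-x$ is measured. Its behavior is
\[
\B=\Big\{w\in\R^\Z:\ \Big|\sum_{t\in I}w(t)\Big|\le2\ \text{ for every finite interval } I\Big\}.
\]
It is bounded by $2$ and has transition time $1$. Each $\B|_L$ has non-empty interior, so rank conditions on Hankel matrices reveal no dynamics.

If the level runs through all patterns in $\{-1,1\}^{L+1}$, then $\conv H_L(w_d)=\B|_L$. For $L=2$, the record $w_d=(0,2,0,-2,2,-2,0)$ already suffices, since the columns of
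\[
H_2(w_d)=\begin{bmatrix}0&2&0&-2&2&-2\\2&0&-2&2&-2&0\end{bmatrix}
\]
are the vertices of the hexagon $\B|_2$.

For such data the model can be computed exactly. Write $v_j(k)=x_j(k+1)-x_j(k)$, with free variables $x_j(k)\in[-1,1]$, and put $\bar x(t)=\frac1L\sum_{k=1}^{L-1}x_{t-k}(k)$. The output of~\eqref{eq:model} is
\[
w(t)=\bar x(t+1)-\bar x(t)+\tfrac1L\big(x_{t-L+1}(L)-x_t(0)\big),
\]
and therefore
\[
\F_L(w_d)=\big(1-\tfrac1L\big)\B+\big\{w:\|w\|\le\tfrac2L\big\}.
\]
The data produce a slightly smaller store with a leak of at most $2/L$ per step. The model contains $\B$ and the constant $2/L$, whereas all trajectories of $\B$ have mean zero. Hence $d(\F_L(w_d),\B)=2/L$, and the rate in Theorem~\ref{thm:FL} is sharp.

No positive multiple of this model lies in $\B$, because each contains non-zero constants. The latent variable in Corollary~\ref{cor:inner} is therefore needed. Here~\eqref{eq:image} holds with $e=0$, $M(\sigma)=\sigma-1$, and $\V$ the unit ball, so the latent variable is the unmeasured level.

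\section{Conclusion}\label{sec:conclusion}

Controllability alone makes a convex behavior representable, to any accuracy and uniformly in time, by a finite-dimensional model built from one finite experiment. For bounded behaviors, the error can be made multiplicative after finitely many latent states are added. Two limitations remain. Without a known transition time, our constants come from a category argument and are not explicit. Also, the inner models use the matrix $M$, whose existence we prove but which we do not estimate from data.

\appendix
\section*{Appendix}

\subsection*{Joining trajectories}

Let $U,U',N,\tau,R$ be as in the first sentence of (C). A \emph{piece} on $[\alpha,\beta)$, where $\beta-\alpha>\tau+N$, is a trajectory $y\in\B$ with $\sigma^\alpha y\in U'$ and $\sigma^{\beta-\tau}y\in U$. These conditions involve only its \emph{left end} $[\alpha-N,\alpha+N]$ and its \emph{right end} $[\beta-\tau-N,\beta-\tau+N]$.

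Let $y$ and $y'$ be pieces on $[\alpha,\beta)$ and $[\beta,\gamma)$. Connecting $(\sigma^{\beta-\tau}y,\sigma^\beta y')$ and shifting back gives a trajectory $y\diamond y'\in\B$ that equals $y$ before $\beta-\tau$, equals $y'$ from $\beta$ on, and is bounded by $R$ in between. It agrees with $y$ on the left end of $y$ and with $y'$ on the right end of $y'$, so it is a piece on $[\alpha,\gamma)$.

If $\Z$ is partitioned into finite intervals, each carrying a piece, we join the pieces alternately on the right and on the left. Each sample eventually stops changing. Since $\B$ is closed, we obtain a trajectory of $\B$ that equals each piece on its interval, except on the last $\tau$ samples, where it is bounded by $R$.

\begin{proof}[Proof of Lemma~\ref{lem:local}(i)]
For $\tau\in\Z_+$ and $R\in\N$, let $F_{\tau,R}$ be the set of pairs connected in time $\tau$ by a trajectory bounded by $R$ on $[0,\tau)$. It is closed, because $\B$ is closed and bounded transitions have convergent subsequences. The union of these sets contains a dense $G_\delta$ subset of the completely metrizable space $\B\times\B$. By Baire's theorem, some $F_{\tau,R}$ contains a product $U\times U'$ of non-empty open sets determined by the samples in some interval $[-N,N]$.

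Let $W_1,W_2\subseteq\B$ be non-empty open sets determined by the samples in $[-n,n]$. The pairs $(y,y')$ with $\sigma^{-n-1}y\in W_1$ and $\sigma^ny'\in W_2$ form a non-empty open set, so one of them is connectable. These conditions involve only the past of $y$ and the future of $y'$. A shift of the connecting trajectory thus shows that
\begin{equation}\label{eq:visit}
W_1\cap\sigma^{-k}W_2\ne\emptyset\quad\text{for some } k>2n .
\end{equation}

Now let $W$ be a non-empty open set determined by $[-n,n]$, with $n\ge N$. Two applications of~\eqref{eq:visit} give $y\in U'$ with $\sigma^{k_1}y\in W$ and $\sigma^{k_2}y\in U$, where $k_1>2n$ and $k_2-k_1>2n$. Then $y$ is a piece on $[0,k_2+\tau)$. Joining its translates by multiples of $k_2+\tau$ gives a bounded trajectory equal to $y$ on $[0,k_2)$, a shift of which lies in $W$. Hence the bounded trajectories are dense. Finally, the open set $U'\cap\sigma^{-k}U$ is non-empty for some $k>N$ by~\eqref{eq:visit}, so it contains a bounded $u$.
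\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
Put $P=k+\tau$ and call $I_j=[jP,(j+1)P)$ a \emph{cell}. The trajectory $u_j=\sigma^{-jP}u$ is a piece on $I_j$. Choose $\theta\in(0,1)$ so small that every trajectory of $\B$ within $2r\theta$ of $u$ on $[-N,N]$ lies in $U'$, and every trajectory of $\B$ within $2r\theta$ of $\sigma^ku$ there lies in $U$. Call a piece on $I_a\cup\dots\cup I_b$ \emph{exact} if it is bounded by $r$ on these cells, equals $u_a$ on its left end, and equals $u_b$ on its right end.

We claim that, if $w\in\B$ is bounded by $r$ on $I_a\cup\dots\cup I_b$, then some exact piece $y$ on these cells satisfies
\begin{equation}\label{eq:claim}
|y(t)-w(t)|\le2r(1-\theta)^{\min\{j-a,\ b-1-j\}}\qquad\text{for } t\in I_j,\ a\le j\le b .
\end{equation}
The bound is automatic when the exponent is not positive. For $b-a\le1$ we may therefore take $u_a$ or $u_a\diamond u_b$. For $b-a\ge2$, let $y'$ be the exact piece on $I_{a+1}\cup\dots\cup I_{b-1}$ given by induction, and set
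\[
y''=\theta w+(1-\theta)y'\in\B .
\]
Both ends of $y'$ lie in $I_a\cup\dots\cup I_b$, and on them $|y''-y'|\le2r\theta$. By the choice of $\theta$, the trajectory $y''$ is still a piece. Then $y=(u_a\diamond y'')\diamond u_b$ is exact. On the cells $I_{a+1},\dots,I_{b-2}$ we have $y-w=(1-\theta)(y'-w)$, and on the other cells the exponent in~\eqref{eq:claim} is not positive. This proves the claim.

Assume first that $J$ is unbounded in both directions. Assign $u_j$ to each cell $I_j$ that meets $J$. On each maximal run $I_a,\dots,I_b$ of other cells, $v$ agrees with some $w\in\B$; assign to the run the piece given by the claim. Joining all pieces gives $z\in\B_r$. It satisfies~\eqref{eq:claim} on each run, since joining alters only the last cell. The cells $I_{a-1}$ and $I_{b+1}$ meet $J$, so the exponent in~\eqref{eq:claim} is at least $\dist(t,J)/P-3$. On cells meeting $J$ we have $|z-v|\le2r$ and $\dist(t,J)<P$. The lemma follows with $C_0=2r(1-\theta)^{-3}$ and $\rho=(1-\theta)^{1/P}$.

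For general $J$, apply this to $J\cup\{t:|t|\ge n\}$ and take a limit point in the compact set $\B_r$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}(ii)]
The behavior $\B_r$ satisfies (C) with $U\cap\B_r$ and $U'\cap\B_r$. Let $D$ be the open set of its trajectories $w$ such that $\sigma^iw\in U$ and $\sigma^{-j}w\in U'$ for some $i,j\ge0$. Applying~\eqref{eq:claim} within $\B_r$, with $b=-a\to\infty$, shows that $D$ is dense. Every $(w,w')\in D\times D$ is connectable in $\B_r$: follow $w$ until it visits $U$, and connect it to $w'$ at a time where $w'$ visits $U'$.
\end{proof}

\subsection*{The fundamental lemma}

\begin{proof}[Proof of Theorem~\ref{thm:FL}]
(i) Let $w$ be generated by windows $v_j\in\B|_L$ with $|v_j|\le r$. For $0\le i<L$, put $J_i=i+L\Z$ and define $v^i(j+k)=v_j(k)$ for $j\in J_i$ and $0\le k<L$. Then $w=\frac1L\sum_iv^i$. Lemma~\ref{lem:shadow}, applied to $v^i$ and $J_i$, gives $z^i\in\B_r$. By convexity $z=\frac1L\sum_iz^i$ lies in $\B_r$, and
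\[
|z(t)-w(t)|\le\frac{C_0}{L}\sum_{i=0}^{L-1}\rho^{\dist(t,J_i)}\le\frac{2C_0}{(1-\rho)L}.
\]
The second assertion follows by taking for $v_j$ the window of $w$ starting at time $j$.

If $\B=\B_r$ has transition time $\tau$, then (C) holds with $U=U'=\B$, $N=0$, and $R=r$. For $L>\tau$, joining gives $z^i\in\B$ equal to $v^i$ except on the last $\tau$ samples of each window. A given time is exceptional for $\tau$ values of $i$, so $\|z-w\|\le2r\tau/L$. For $L\le\tau$ this bound is trivial.

(ii) Choose finitely many trajectories of $\B_r$ whose restrictions form a $\delta/2$-net of $\B_r|_L$. Concatenate their restrictions to $[-n,L+n)$ periodically and apply Lemma~\ref{lem:shadow}. For large $n$, the resulting trajectory has a window within $\delta/2$ of each element of the net. A long enough restriction is $\delta$-exciting.

(iii) Since $\conv H_L(w_d)\subseteq\B_r|_L$, part (i) puts the model within $C/L$ of $\B_r$. Conversely, given $w\in\B_r$, choose $v_j\in\conv H_L(w_d)$ within $\delta$ of the window of $w$ starting at $j$. The corresponding element of $\F_L(w_d)$ is within $\delta$ of $w$.
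\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
The set $\F_L(w_d)$ is compact, convex, and shift-invariant. Concatenating inputs $g$ shows that it has transition time $L-1$. Thus (i) implies (ii). Conversely, let $\B'$ be bounded and controllable with $d(\B,\B')<\varepsilon/3$. Theorem~\ref{thm:FL} gives $L$ and a trajectory $w_d'$ of $\B'$ with $d(\F_L(w_d'),\B')\le\varepsilon/3$. Choose a trajectory $w_d$ of $\B$ within $\varepsilon/3$ of $w_d'$. Using the same input $g$ in both models gives $d(\F_L(w_d),\F_L(w_d'))\le\varepsilon/3$, and (i) follows.
\end{proof}

\subsection*{The image representation}

We use two standard facts about a closed, shift-invariant subspace $\LL\subseteq(\R^q)^\Z$~\cite{W86,W91}.
\begin{itemize}
\item[(L1)] There are $\mathbf m,\mathbf n\in\Z_+$ with $\dim\LL|_L=\mathbf mL+\mathbf n$ for all large $L$.
\item[(L2)] If $\LL$ is controllable, then $\LL=M_0(\sigma)(\R^{\mathbf m})^\Z$, where the Laurent polynomial matrix $M_0$ has a Laurent polynomial left inverse $Q$.
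\end{itemize}

For a bounded $\B\in\C^q$, let $\LL(\B)=\cl\Span(\B-\B)$, with invariants $\mathbf m(\B)$ and $\mathbf n(\B)$. Averaging the shifts of a trajectory and taking a limit point shows that $\B$ contains a constant trajectory. An \emph{oscillation} is a complex sequence $t\mapsto\zeta\lambda^t$ with $|\lambda|=1$. We call $\B$ \emph{regular} if every oscillation in $\LL(\B)+i\LL(\B)$ lies in the complex span of $\B-\B$. We say that $\B$ has \emph{local transition time} $\tau$ if all pairs in some non-empty open subset of $\B\times\B$ are connectable in time $\tau$.

The proof has three parts. A local transition time bounds the order $\mathbf n(\B)$. A behavior that is not regular can be lifted to one of larger order and the same local transition time. Finally, regularity yields an interior point.

\begin{lemma}[Order bound]\label{lem:order}
If a bounded $\B\in\C^q$ has local transition time $\tau$, then $\LL(\B)$ has transition time $\tau$ and $\mathbf n(\B)\le\tau\,\mathbf m(\B)$.
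\end{lemma}

\begin{proof}
Write $\LL=\LL(\B)$, and let $S$ be the space of sequences supported in $[0,\tau)$. A pair in $\LL\times\LL$ is connectable in time $\tau$ exactly when its concatenation with $\tau$ zeros in between lies in $\LL+S$. This space is closed, as $S$ is finite-dimensional. Hence such pairs form a closed subspace $\Pi$.

Let $p$ lie in an open set of pairs of $\B$ that are connectable in time $\tau$. For any $p'\in\B\times\B$, so does $p+\theta(p'-p)$ for small $\theta>0$. Subtracting the connecting trajectories gives $p'-p\in\Pi$. Thus $\Pi=\LL\times\LL$. It follows that $\dim\LL|_{2L+\tau}\ge2\dim\LL|_L$, and (L1) gives the bound.
\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Let $\B\in\C^q$ be bounded and generically controllable, with local transition time $\tau$. If $\B$ is not regular, then it is the coordinate projection of a bounded, generically controllable $\B'\in\C^{q+2}$ with local transition time $\tau$, such that $\mathbf m(\B')=\mathbf m(\B)$ and $\mathbf n(\B')>\mathbf n(\B)$.
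\end{lemma}

\begin{proof}
After translation by a constant, $0\in\B$. Since $\B$ is not regular, there are $|\lambda|=1$ and $\xi\in\CC^q$ such that $\xi^\tr\zeta=0$ whenever $\zeta\lambda^t$ lies in the complex span of $\B-\B$, while $\xi^\tr\zeta_0\ne0$ for some oscillation $\zeta_0\lambda^t$ in $\LL(\B)+i\LL(\B)$. We adjoin a complex state $s$ obeying
\begin{equation}\label{eq:state}
\sigma s=\lambda s+\xi^\tr w .
\end{equation}

\emph{Step 1: the state is bounded.}
Put $S_n(w)=\sum_{t=0}^{n-1}\lambda^{-t}\xi^\tr w(t)$. For $w\in\B$, the averages $\frac1n\sum_{k=0}^{n-1}\lambda^{-k}\sigma^kw$ lie in the compact set $(\B-\B)+i(\B-\B)$. Each limit point $x$ satisfies $\sigma x=\lambda x$, and hence $\xi^\tr x(0)=0$. Therefore
\begin{equation}\label{eq:mean}
S_n(w)/n\to0\qquad\text{for every } w\in\B .
\end{equation}

Fix $w\in\B$ and $n\in\N$. By recurrence of circle rotations, the set $\{t:\re\lambda^{-t}\ge1/2\}$ has gaps bounded by some $\gamma$. Choose $0=t_0<t_1<\cdots$ in this set with $n\le t_{j+1}-t_j\le n+\gamma$. Let $v=0$ before time $0$ and $v(t)=w(t-t_j)$ on $[t_j,t_{j+1})$. Let $z\in\B$ be given by Lemma~\ref{lem:shadow} with $J=\{t_j\}$. The sum of $\lambda^{-t}\xi^\tr z(t)$ over $[t_j,t_{j+1})$ differs from $\lambda^{-t_j}S_n(w)$ by at most a constant $C_1$, independent of $w$, $n$, and $j$. Hence
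\[
|S_{t_k}(z)|\ge k\big(|S_n(w)|/2-C_1\big),\qquad t_k\le k(n+\gamma).
\]
By~\eqref{eq:mean}, $|S_n(w)|\le2C_1$. By shift invariance, the solution of~\eqref{eq:state} with $s(0)=0$ satisfies $\|s\|\le2C_1$.

\emph{Step 2: a generic half-line determines the state.}
For an interval $I$, let $\rad_I(w)$ be the minimum of $\sup_{t\in I}|s(t)|$ over the solutions of~\eqref{eq:state}. The solutions have the form $s_0(t)+c\lambda^t$. Thus $\rad_I(w)$ is the radius of the smallest closed disc containing $\{\lambda^{-t}s_0(t):t\in I\}$. That disc is unique, and so is the minimizing solution. The function $\rad_I$ depends only on $w|_I$, is continuous for finite $I$, and in general is the supremum over finite subintervals. Define
\begin{align*}
R_*&=\sup_{w\in\B}\rad_\Z(w)\le2C_1,\\
\widehat\B&=\{(w,s):\ w\in\B,\ \eqref{eq:state}\text{ holds},\ \|s\|\le R_*\},\\
D&=\{w\in\B:\ \rad_I(w)=R_*\text{ for every half-line } I\}.
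\end{align*}
The set $\widehat\B$ is compact, convex, and shift-invariant, and it projects onto $\B$.

The shift-invariant set $D$ is a dense $G_\delta$ subset of $\B$. By Baire's theorem, it suffices to show that each open set $\{\rad_I>R_*-\epsilon\}$, with $I$ a half-line and $\epsilon>0$, is dense. Say $I$ is unbounded above; the other case is symmetric. Choose $w_*\in\B$ and a finite $I_0$ with $\rad_{I_0}(w_*)>R_*-\epsilon$. Given $w\in\B$, apply Lemma~\ref{lem:shadow} to the sequence equal to $w$ before time $n$ and to $\sigma^{-2n}w_*$ from $n$ on. The resulting trajectories satisfy $z_n\to w$ and $\sigma^{2n}z_n\to w_*$. Hence $\rad_I(z_n)>R_*-\epsilon$ for large $n$.

Uniqueness of the minimizer has the following consequences.
\begin{itemize}
\item[(a)] Each $w\in D$ has exactly one lift $(w,s_w)\in\widehat\B$.
\item[(b)] If $(z,s)\in\widehat\B$ and $z$ equals $w\in D$ on a half-line, then $s=s_w$ on that half-line.
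\item[(c)] If $(z_n,s_n)\in\widehat\B$ and $z_n\to w\in D$, then $s_n\to s_w$, by (a) and compactness.
\end{itemize}
Let $\widehat D=\{(w,s_w):w\in D\}$ and $\B'=\cl\widehat D$, identifying $\CC$ with $\R^2$. Then $\B'$ is compact and shift-invariant, and it projects onto $\B$. The preimage of $D$ in $\B'$ is $\widehat D$, and the projection $\widehat D\to D$ is a homeomorphism.

\emph{Step 3: $\B'$ is convex.}
If $w\in D$, $y\in\B$, and $y-w$ is summable, then $y\in D$. Indeed, for half-lines $I'\subseteq I$,
\[
\rad_I(y)\ge\rad_{I'}(y)\ge R_*-\sum_{t\in I'}|\xi^\tr(y(t)-w(t))| ,
\]
and the sum can be made arbitrarily small.

Let $w,w'\in D$ and $\alpha\in[0,1]$. Apply Lemma~\ref{lem:shadow}, with $J=\{-n,n\}$, to the sequence equal to $w'$ on $[-n,n]$ and to $w$ elsewhere. We obtain $z_n\in\B$ with $z_n-w$ summable and $z_n\to w'$. Choose lifts $(z_n,s_n)\in\widehat\B$. The point $\alpha(w,s_w)+(1-\alpha)(z_n,s_n)$ lies in $\widehat\B$ and has its first component in $D$, so it lies in $\widehat D$. By (c), its limit is $\alpha(w,s_w)+(1-\alpha)(w',s_{w'})$, which therefore lies in $\B'$. Convexity follows by density.

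\emph{Step 4: transitions lift.}
Suppose that $z\in\B$ connects $w,w'\in D$. Every half-line contains a half-line on which $z$ equals $w$ or a shift of $w'$, so $z\in D$. By (b), $(z,s_z)$ connects the two lifts in the same time.

The connectable pairs in $D\times D$ contain a dense $G_\delta$ subset of $\B\times\B$. Its preimage is a $G_\delta$ set that is dense in $\widehat D\times\widehat D$, and hence in $\B'\times\B'$. Thus $\B'$ is generically controllable. Likewise, take a non-empty open set of pairs of $\B$ that are connectable in time $\tau$. Its preimage is non-empty and open, and it has a dense subset of pairs connectable in time $\tau$. By compactness of $\B'$, all its pairs are connectable in time $\tau$.

\emph{Step 5: the order increases.}
The projection $\LL(\B')|_L\to\LL(\B)|_L$ is onto, and by~\eqref{eq:state} its kernel has dimension at most two. By (L1), $\mathbf m(\B')=\mathbf m(\B)$ and $\mathbf n(\B')\ge\mathbf n(\B)$. If equality held, the projection would be injective for large $L$. Then $s=f(\sigma)w$ on $\LL(\B')$ for a complex polynomial row vector $f$, and so
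\[
\xi^\tr w=(\sigma-\lambda)f(\sigma)w
\]
on $\B-\B$. By linearity and continuity, this identity holds on $\LL(\B)+i\LL(\B)$. Substituting $\zeta_0\lambda^t$ gives $\xi^\tr\zeta_0=0$, a contradiction.
\end{proof}

\begin{lemma}[Interior]\label{lem:interior}
Let $\V\in\C^m$ be bounded and generically controllable. If the complex span of $\V-\V$ contains every oscillation, then $\V$ contains a ball of $\ell^m_\infty$ centered at a constant trajectory.
\end{lemma}

\begin{proof}
Every real constant is a multiple of some $v-v'$ with $v,v'\in\V$. Averaging shifts, we may take $v$ and $v'$ constant. The constant trajectories of $\V$ thus form a convex subset of $\R^m$ with an interior point, which we translate to $0$.

Let $K=\V+i\V$. For summable $a:\Z\to\CC^m$, put $\|a\|_1=\sum_{t,j}|a_j(t)|$ and
\[
h(a)=\sup_{x\in K}\ \re\sum_ta(t)^\tr x(t),\qquad \hat a(\omega)=\sum_ta(t)\omega^t\quad(|\omega|=1).
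\]
The function $h$ is sublinear and shift-invariant, and $0\le h(a)\le\beta\|a\|_1$ for some $\beta$. Since $K$ is compact and convex, the separation theorem shows that a bounded $x$ lies in $K$ if $\re\sum_ta(t)^\tr x(t)\le h(a)$ for all $a$. It therefore suffices to bound $\|a\|_1$ by a multiple of $h(a)$. Call $\lambda$ \emph{good} if, for some $\kappa>0$, the set $K$ contains $\zeta\lambda^t$ whenever $|\zeta|\le\kappa$. By our choice of origin, $1$ is good.

\emph{Step 1: a bound near each good frequency.}
Let $\lambda$ be good. For each $j\in\Z$, choose $|\zeta_j|\le\kappa$ with $a(j)^\tr\zeta_j=\kappa\sum_l|a_l(j)|$. Apply Theorem~\ref{thm:FL}(i) to the real and imaginary parts of the windows $v_j(k)=\zeta_j\lambda^k$. It shows that $x(t)=\frac1L\sum_{k=0}^{L-1}\zeta_{t-k}\lambda^k$ is within $2C/L$ of $K$. Moreover,
\[
\sum_ta(t)^\tr x(t)=\frac1L\sum_{k=0}^{L-1}\sum_j\big((\lambda\sigma)^ka\big)(j)^\tr\zeta_j ,
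\]
and $\|(\lambda\sigma)^ka-a\|_1\le k\|\lambda\sigma a-a\|_1$. Hence
\begin{equation}\label{eq:h}
h(a)\ge(\kappa-2C/L)\|a\|_1-\kappa L\|\lambda\sigma a-a\|_1 .
\end{equation}
Fix $L\ge4C/\kappa$. Let $\chi_\epsilon$ be a smooth function from the circle to $[0,1]$ that equals $1$ on the arc of half-width $\epsilon$ about $\lambda$, vanishes outside the arc of half-width $2\epsilon$, and has derivative $O(1/\epsilon)$. The function $(\lambda/\omega-1)\chi_\epsilon(\omega)$ and its derivative have $L^2$ norm $O(\sqrt\epsilon)$. By Parseval's identity and the Cauchy--Schwarz inequality, its Fourier coefficients have $\ell_1$ norm $O(\sqrt\epsilon)$. If $\hat a$ is supported in the smaller arc, then $\lambda\sigma a-a$ is the convolution of $a$ with these coefficients. For small $\epsilon$ we thus have $\|\lambda\sigma a-a\|_1\le\|a\|_1/(4L)$. By~\eqref{eq:h}, there are an open arc $A_\lambda\ni\lambda$ and $c_\lambda=\kappa/4$ such that
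\begin{equation}\label{eq:arc}
h(a)\ge c_\lambda\|a\|_1\qquad\text{whenever $\hat a$ is supported in } A_\lambda .
\end{equation}

\emph{Step 2: every frequency is good.}
Let $\hat\varphi$ be a symmetric triangular function of height $1$, centered at $1$ and supported in $A_1$. Its coefficients satisfy $\varphi\ge0$, $\varphi(0)>0$, and $\sum_k\varphi(k)=1$. For every $a$, \eqref{eq:arc} gives $c_1\|\varphi*a\|_1\le h(\varphi*a)\le h(a)$. The identity
\[
-\varphi(0)a=\sum_{k\ne0}\varphi(k)\sigma^{-k}a-\varphi*a
\]
then gives $\varphi(0)h(-a)\le(1+\beta/c_1)h(a)$. By separation, $-\V\subseteq C_2\V$ for some $C_2\ge1$. The complex span of $\V-\V$ is therefore $\bigcup_{n\in\N}nK$. By hypothesis, the convex set $K$ absorbs the finite-dimensional space of oscillations of each frequency, so every $\lambda$ is good. Also $\mu K\subseteq2C_2K$ for complex $|\mu|\le1$. Thus $h(\psi*a)\le2C_2\|\psi\|_1h(a)$ for every summable scalar sequence $\psi$.

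\emph{Step 3: patching.}
Cover the circle by finitely many arcs $A_{\lambda_j}$, and choose a subordinate smooth partition of unity $\hat\psi_j$. Each $\psi_j$ is summable, and
\[
\|a\|_1\le\sum_j\|\psi_j*a\|_1\le\sum_j\frac{h(\psi_j*a)}{c_{\lambda_j}}\le\Big(2C_2\sum_j\frac{\|\psi_j\|_1}{c_{\lambda_j}}\Big)h(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:image}]
By Lemma~\ref{lem:local}(i), $\B$ has some local transition time $\tau$. Put $m=\mathbf m(\B)$. If $m=0$, Lemma~\ref{lem:order} shows that $\B$ is a single trajectory, so assume $m\ge1$. Apply Lemma~\ref{lem:lift} repeatedly. Each step raises the order, which cannot exceed $\tau m$ by Lemma~\ref{lem:order}. After finitely many steps we reach a regular, bounded, generically controllable $\B^*$ that projects onto $\B$. Let $e^*\in\B^*$ be constant.

By Lemma~\ref{lem:order}, $\LL(\B^*)$ is controllable. With $M_0$ and $Q$ from (L2), set $\V_0=Q(\sigma)(\B^*-e^*)$. Then $\B^*=e^*+M_0(\sigma)\V_0$, and $Q(\sigma)$ is a homeomorphism from $\B^*-e^*$ onto the bounded behavior $\V_0\in\C^m$. Suppose that $Q(\sigma)$ involves shifts by at most $k$ in either direction. If $(\sigma^kw,\sigma^{-k}w')$ is connectable in $\B^*-e^*$, then $(Q(\sigma)w,Q(\sigma)w')$ is connectable in $\V_0$. Hence $\V_0$ is generically controllable.

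For any oscillation $x$ with values in $\CC^m$, the oscillation $M_0(\sigma)x$ lies in the complex span of $\B^*-\B^*$, by regularity. Applying $Q(\sigma)$ puts $x$ in the complex span of $\V_0-\V_0$. By Lemma~\ref{lem:interior}, $\V_0=e_0+c\V$, where $e_0$ is constant, $c>0$, and $\V$ contains the unit ball.

Projecting onto the first $q$ coordinates gives~\eqref{eq:image} with a Laurent polynomial matrix $M$. Since $\sigma\V=\V$, we may multiply $M$ by a power of $\sigma$ to make it polynomial. We have $e\in\B$ because $0\in\V$, and $\Span(\B-\B)=M(\sigma)\ell_\infty^m$ because $\V$ is bounded and contains a ball. Finally, $\dim\LL(\B)|_L\le(\operatorname{rank}M)L+O(1)$, so $M$ has rank $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inner}]
Since $\V$ is convex and contains the unit ball, Theorem~\ref{thm:FL}(i) gives
\[
\F_L(v_d)\subseteq\V+(C/L)\V=(1+C/L)\V .
\]
Let $K=\conv H_L(v_d)$. Excitation gives $\V|_L\subseteq K+\delta\,\V|_L$. Comparing support functions yields $(1-\delta)\V|_L\subseteq K$, and hence $(1-\delta)\V\subseteq\F_L(v_d)$. The first claim follows from~\eqref{eq:image}.

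For~\eqref{eq:sandwich}, choose $L$ and $\delta>0$ with $(1+C/L)/(1-\delta)\le1+\varepsilon$, and take $v_d$ from Theorem~\ref{thm:FL}(ii). The offset $e$ can be absorbed in $G$ because the entries of $g(t)$ sum to one, and a shift of $g$ makes $G$ polynomial.
\end{proof}

\subsection*{Data requirements}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
(i) Let $\B=\B_r$. There are trajectories $w^+,w^-\in\B$ and a component, say the first, with $w_1^\pm(0)=\mu\pm4\delta$ for some $\mu$ and $\delta>0$. Concatenate windows of $w^+$ and $w^-$ centered at the multiples of a large even integer $P$. By Lemma~\ref{lem:shadow}, for every sequence of signs $\epsilon_j$ there is $z\in\B$ with $\epsilon_j(z_1(jP)-\mu)\ge3\delta$ for all $j$.

Let $n=\lceil L/P\rceil$. If $w_d$ is $\delta$-exciting of order $L$, then for every choice of signs some column $x$ of $H_L(w_d)$ satisfies $\sum_{j=0}^{n-1}\epsilon_j(x_1(jP)-\mu)\ge2\delta n$. For a fixed column and independent uniform signs, Hoeffding's inequality bounds the probability of this event by $\exp(-\delta^2n/(2r^2))$. There are thus at least $\exp(\delta^2L/(2r^2P))$ columns.

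(ii) (Upper bound). Let $L=\lceil2\tau/\varepsilon\rceil$. By Theorem~\ref{thm:FL}(i) with $C=2\tau$, the map $\F_L$ meets the first requirement. Divide $[-1,1]^{qL}$ into $\lceil2/\varepsilon\rceil^{qL}$ boxes of side at most $\varepsilon$. Choose an element of $\B|_L$ in each box that contains one, and connect these windows by transitions of length $\tau$. This gives an $\varepsilon$-exciting trajectory, which can be extended to length $T=(L+\tau)\lceil2/\varepsilon\rceil^{qL}$. The second requirement follows from Theorem~\ref{thm:FL}(iii).

(Lower bound). We use a counting argument in the style of rate-distortion theory. Let $k=\lfloor q/2\rfloor$. Let $\B\in\C^q_\tau$ consist of all sequences whose samples are formed by $k$ points of the Euclidean unit disc, followed by a zero if $q$ is odd. Given a scheme of length $T$, let $w_d$ be a trajectory that meets the second requirement for $\B$.

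Let $X$ be the set of sequences formed by contiguous segments of $w_d$, with zeros elsewhere and at least $\tau$ zeros between successive segments. Inserting $\tau$ zeros between the past of one element of $X$ and the future of another gives an element of $X$. This operation is linear and continuous, so $\B'=\cl\conv X$ belongs to $\C^q_\tau$. Since $w_d\in\B'|_T$, the two requirements imply that every element of $\B$ is within $2\varepsilon$ of $\B'$.

Let $a\in\B$ be random, with all its planar components independent and uniform on the unit circle. Since $2\sqrt2<3$, for every $n$ and every realization of $a$ some $x\in\B'$ satisfies
\begin{equation}\label{eq:corr}
\sum_{t=0}^{n-1}a(t)^\tr x(t)\ge(1-3\varepsilon)kn .
\end{equation}
The set $X|_n$ is finite and $\B'|_n=\conv X|_n$, so we may take $x\in X$. Each term in~\eqref{eq:corr} is at most $k$. Hence $x$ has at most $3\varepsilon n$ zero samples in $[0,n)$, and at most $3\varepsilon n/\tau+1$ of its segments meet this interval. Such a restriction is specified by labeling each time as the start of a segment, a continuation, or a separating zero, and by giving the position of each start in $w_d$. There are at most $3^nT^{3\varepsilon n/\tau+1}$ possibilities.

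For a fixed $x$, the exponential Markov inequality with parameter $1/\varepsilon$ bounds the probability of~\eqref{eq:corr} by
\[
\Big(\frac{\exp(3)}{2\pi}\int_{-\pi}^{\pi}\exp\Big(\frac{\cos\phi-1}{\varepsilon}\Big)\,d\phi\Big)^{kn}\le\big(\exp(3)\sqrt\varepsilon\big)^{kn},
\]
where we used $1-\cos\phi\ge2\phi^2/\pi^2$. The union bound gives $1\le3^nT^{3\varepsilon n/\tau+1}(\exp(3)\sqrt\varepsilon)^{kn}$. Letting $n\to\infty$ yields
\[
\log T\ge\frac{\tau}{3\varepsilon}\Big(\frac k2\log\frac1\varepsilon-3k-\log3\Big).
\]
Since $k\ge q/3$ and $k\ge1$, this proves the lower bound for $\varepsilon$ below an absolute constant.
\end{proof}

\end{document}
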